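# A Robust Precision Barrier for Noisy Tensor Completion with a Sparse Canonical Polyadic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Gutierrez and Haupt bounded the error of a complexity-regularized maximum likelihood estimator for tensors whose canonical polyadic (CP) decomposition has a sparse factor. Their estimator quantizes the factors, and their bound is proportional to the number of parameters times the number of bits per parameter. We show that the number of bits may have to be nearly exponential in the rank. For every $\epsilon>0$ there are $c>0$ and tensors with $F$ components and a sparse factor for which every approximation with relative error $c$ and at most $(1+c)F$ components has a component of relative size $2^{2^{F^{1-\epsilon}}}$. Hence, under Gaussian noise, the estimator can have constant error on a fully observed $n\times n\times n$ tensor of rank $O(\log^2 n)$, although $n\,\mathrm{polylog}(n)$ observations suffice for another estimator.

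**Index Terms.** Noisy tensor completion, sparse CP decomposition, diverging components, overparameterization, lower bounds.

## I. Introduction

In low-rank matrix completion, little is lost by assuming that the factors are bounded, because no term of a singular value decomposition is larger than the matrix. Tensors behave differently. The terms of a CP decomposition can be very large and nearly cancel.

This matters for the guarantee of Jain, Gutierrez and Haupt [1]. Given about $m$ noisy entries of a tensor $[A^*,B^*,C^*]$ with $F$ components, their estimator has per-entry squared error of order

$$(\sigma^2+X_{\max}^2)\,\frac{(n_1+n_2)F+\|C^*\|_0}{m}\;\beta\log n_{\max}. \tag{1}$$

Here $\beta\log n_{\max}$ is, up to a constant, the number of bits given to a factor entry. The parameter $\beta$ grows with the size of the factors, and it is absorbed into the $O(\cdot)$ of [1, Corollary 1]. One might hope to remove it by comparing with a better behaved decomposition, at the price of a small approximation error and a few more components. We show that this is impossible.

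### A. Our Contributions

Theorem 1 gives a doubly exponential lower bound on the size of the components. It holds throughout a ball of constant relative radius, it allows a constant fraction of extra components, and it places no sparsity restriction on the approximation. Corollary 1 deduces that the estimator of [1] can need nearly exponentially (in $F$) more observations than necessary, under every choice of grid and penalty that its theory permits.

The main step is an identifiability statement for decompositions with too many terms and no bound on their size. After a small fraction of the terms is projected out, almost every true component is matched by one of the remaining terms.

### B. Relation with existing works

The method of [1] extends that of [2] for matrices, and has been adapted to other tensor factorizations [3]. Minimax lower bounds for the matrix model appear in [4]. They concern the parameter count in (1), whereas we study the precision.

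Diverging CP components are classical [5]. Lehmkuhl and Lickteig [6] gave an exponential upper bound on the order of approximation in border rank decompositions, and polynomial bounds are known for special classes [7]. Closest to our work, the preprint [8] encodes chains of multiplications in a tensor to force rapid divergence. One of its examples diverges with 27 terms and becomes exact with 28. We claim no priority for rapid divergence with the minimal number of terms and vanishing error. What is new, to our knowledge, is a doubly exponential bound that survives both constant relative error and linearly many extra terms. The robust uniqueness theorem of [9] does not apply here, since it assumes bounded factors, equally many terms and inverse polynomial error.

We borrow several ideas:

- the substitution method, as in [10];
- Koszul equations, as in [11];
- the Friedgut–Kalai–Naor theorem [12], of which we reprove a qualitative form;
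- conditioning on a random subset, as in [13].

The depth-robust graphs are Schnitger's [14]. The counting argument behind Corollary 1(b) is standard [15]–[17].

### C. Outline

Section II recalls the model and Section III states the results. Section IV constructs the tensor, and Section V lists open questions. The proofs are in Section VI.

### D. Notation

We write $[A,B,C]=\sum_f a_f\circ b_f\circ c_f$ and $N=n_1n_2n_3$. A *slice* is a matrix obtained by fixing the third index. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or Hilbert–Schmidt norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\|\cdot\|_0$ the number of nonzero entries.

Submatrices are written $M[I,J]$, with $M[I]=M[I,I]$. The orthogonal projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. A family $(x_f)$ is *well conditioned* if $\|\sum\lambda_fx_f\|\asymp\|\lambda\|$ for all $\lambda$. Constants $K$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\epsilon$.

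## II. Problem Setup

### A. Data model

Let $\mathcal M(F,s)$ be the set of real $n_1\times n_2\times n_3$ tensors $\underline X=[A,B,C]$ with $F$ components, $\|C\|_0\le s$ and $\|\underline X\|_\infty\le X_{\max}/2$. This is the model of [1] with the bounds on the factors left unspecified.

### B. Observation setup

Each position belongs to the sample $S$ independently with probability $m/N$. On $S$ we observe $\underline Y$, which is $\underline X^*$ plus independent $\mathcal N(0,\sigma^2)$ noise.

### C. Estimation procedure

The estimator of [1] takes a number of components $R$, bounds $A_{\max},B_{\max},C_{\max}$, and $\beta\ge1$. Put $n_{\max}=\max\{n_1,n_2,n_3,R\}$ and $L_{\rm lev}=2^{\lceil\beta\log_2n_{\max}\rceil}$. Entries of $A$ range over $L_{\rm lev}$ equally spaced values from $-A_{\max}$ to $A_{\max}$. The same holds for $B$ and $C$ with their own bounds, and entries of $C$ may also be zero.

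Let $\mathcal X$ consist of the resulting tensors with $\|\underline X\|_\infty\le X_{\max}$. The estimate is

$$\hat{\underline X}\in\arg\min_{\underline X=[A,B,C]\in\mathcal X}\ \frac{\|\underline Y_S-\underline X_S\|^2}{2\sigma^2}+\lambda\|C\|_0. \tag{2}$$

The guarantee in [1] requires

$$\lambda\ge4(\beta+2)(1+2Q_D/3)\log n_{\max},\qquad Q_D\ge\max_{\underline X\in\mathcal X}\frac{\|\underline X-\underline X^*\|_\infty^2}{2\sigma^2}. \tag{3}$$

## III. Main result

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c\in(0,1)$ and infinitely many $F$ with the following property. For all $n_1,n_2,n_3\ge F$ there is a nonzero tensor $\underline X^*=[A^*,B^*,C^*]$ with $F$ components and*

$$\|C^*\|_0\le3n_3,\qquad \|\underline X^*\|^2\ge cN\|\underline X^*\|_\infty^2,$$

*such that every $\underline X=\sum_{r=1}^Ra_r\circ b_r\circ c_r$ with*

$$R\le(1+c)F\quad\text{and}\quad\|\underline X-\underline X^*\|\le c\|\underline X^*\|$$

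*satisfies*

$$\max_r\|a_r\|\,\|b_r\|\,\|c_r\|\ \ge\ 2^{2^{F^{1-\epsilon}}}\,\|\underline X^*\|.$$

*Proof.* See Section VI-A. ∎

The theorem is deterministic, so it limits any method that returns bounded CP factors, whatever the noise model. This includes the box-constrained continuous problem to which [1] applies ADMM.

### A. Gaussian Noise Case

**Corollary 1.** *Let $\sigma>0$.*

*(a) Scale the tensor of Theorem 1 so that $\|\underline X^*\|_\infty=X_{\max}/2$. There is $c'>0$, depending only on $\epsilon$, such that for all $R\le(1+c)F$, all $A_{\max},B_{\max},C_{\max},\beta$, and all $\lambda$ satisfying (3), the estimate (2) obeys*

$$\frac{\mathbb E\|\hat{\underline X}-\underline X^*\|^2}{N}\ge c'X_{\max}^2\qquad\text{whenever } m\le c'n_3\,2^{F^{1-\epsilon}}.$$

*(b) For all $F$ and $s$, some estimator has per-entry mean squared error*

$$O\!\left((\sigma^2+X_{\max}^2)\,\frac{(n_1+n_2)F+s}{m}\,\log(2NF)\right)$$

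*uniformly over $\mathcal M(F,s)$.*

*Proof.* See Section VI-E. ∎

**Remark 1.** Take $\epsilon=1/2$ and $n_1=n_2=n_3=n=\lfloor2^{\sqrt F/3}\rfloor$, so that $F\asymp\log^2n$. The estimate (2) has constant error even when $m=n^3$. For $\sigma\le X_{\max}$, part (b) gives error $O(X_{\max}^2\,n\log^3n/m)$ on the same tensor. Thus $\beta$ can be removed from (1), but not for the estimator (2). The results of [1] are not contradicted, since $\beta$ is enormous here.

**Remark 2.** The constant $c$ is small, and we do not compute it. Our tensor is approximated well by $9F/8$ moderate terms, so this example says nothing about larger overparameterization.

## IV. The construction

We attach a linear dependency among rank-one matrices to each vertex and edge of a graph. An approximation must break most of these dependencies slightly. An edge forces the defect at its head to be at most a constant times the square of the defect at its tail.

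### A. The graph

Schnitger [14] proved the following. For each $\epsilon$ there are $c_0>0$ and, for infinitely many $L$, a directed acyclic graph on $L$ vertices with degrees $O(1)$, in which a directed path of length

$$d=\lceil c_0L^{1-\epsilon/2}\rceil$$

remains after any $c_0L$ vertices are deleted. Fix such a graph and number its vertices so that $u<v$ for each edge $uv$.

Vertices and edges are both called *cells*. Distances between cells are measured in the vertex–edge incidence graph.

### B. The atoms

For a vertex, let $\Omega=\Gamma=\mathbb Z_2^2$, written as $\{0,1,2,3\}$ under binary addition without carry. For an edge, let $\Gamma=\mathbb Z_2^5$ and let $\Omega$ be $\Gamma$ with five fixed elements removed.

Each cell $j$ owns a block of coordinates $I_j$, which is a copy of $\Omega$, and one further coordinate with unit vector $o_j$. Let $n$ be the total number of coordinates.

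For $\gamma\in\Omega$, let $g_\gamma$ be the corresponding unit vector in $I_j$. For an edge $uv$, the other five vectors $g_\gamma$ are

$$(1,1,0,0),\quad\tfrac12(1,-1,1,1),\quad\tfrac12(1,-1,-1,-1)\qquad\text{in }I_u,$$
$$(1,2,0,0),\quad(0,0,1,2)\qquad\text{in }I_v.$$

We call these the *tail* and *head* vectors. The *atoms* of cell $j$ are the coordinate vectors $e_i$, $i\in I_j$, and the vectors

$$h_\chi=|\Gamma|^{-1/2}\sum_{\gamma\in\Gamma}\chi(\gamma)g_\gamma,$$

where $\chi$ ranges over the characters of $\Gamma$. A vertex has 8 atoms and an edge has 59. List all atoms as $z_1,\dots,z_F$ and put $Z_f=z_fz_f^T$. Then $n\le F$ and $n\asymp F\asymp L$.

Two character atoms of a vertex are $h_\pm=\frac12(1,1,\pm1,\pm1)$. Put $H=h_+h_+^T+h_-h_-^T$. The sums of $gg^T$ over the tail and head vectors are, respectively,

$$M^{\rm t}=D^{\rm t}+H,\qquad D^{\rm t}=\mathrm{diag}(1,1,0,0),$$
$$M^{\rm h}=D^{\rm h}+4H,\qquad D^{\rm h}=\mathrm{diag}(-1,2,-1,2).$$

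Since $\sum_\chi h_\chi h_\chi^T=\sum_\gamma g_\gamma g_\gamma^T$, each cell gives a relation among the $Z_f$:

$$\sum_{i\in I_v}e_ie_i^T-\sum_\chi h_\chi h_\chi^T=0, \tag{4}$$

$$M_u^{\rm t}+M_v^{\rm h}+\sum_{i\in I_{uv}}e_ie_i^T-\sum_\chi h_\chi h_\chi^T=0. \tag{5}$$

The subscript on $M$ indicates its block.

### C. The limit tensor

Let $y_v=(1,0,0,1)$ in $I_v$. Let $y_{uv}$ be the sum of two fixed distinct unit vectors in $I_{uv}$. Define

$$W_v=y_vo_v^T+o_vy_v^T,\qquad W_{uv}=y_{uv}o_{uv}^T+o_{uv}y_{uv}^T+o_uo_u^T.$$

In each cell set aside one character atom, choosing one other than $h_\pm$ at a vertex. The slices *of cell $j$* are $W_j$ and the matrices $Z_f$ of its remaining atoms. Together they form a tensor $\underline T\in\mathbb R^{n\times n\times F}$ with $\|\underline T\|^2\asymp F$. Let $U$ be the span of its slices. By (4) and (5), $U$ contains every $Z_f$.

### D. A nearby tensor with $F$ components

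For small $\eta>0$ put $\eta_v=\eta^{3^v}$ and $\eta_{uv}=\eta_u^2/4$. Make two changes to the atoms:

- replace each coordinate atom $e_i$ of cell $j$ by $e_i+\eta_jy_j(i)o_j$;
- in the character atoms of each edge $uv$, add $\eta_uo_u/2$ to each tail vector.

The left side of (4) becomes $\eta_vW_v+O(\eta_v^2)$. The tail vectors sum to $2e_0$, so

$$(e_0+\eta_uo_u)(e_0+\eta_uo_u)^T+e_1e_1^T+H=\sum_{g\text{ tail}}\bigl(g+\tfrac{\eta_u}2o_u\bigr)\bigl(g+\tfrac{\eta_u}2o_u\bigr)^T+\tfrac{\eta_u^2}4o_uo_u^T.$$

Since $\eta_v\le\eta_u^3$, the left side of (5) becomes $\eta_{uv}W_{uv}+O(\eta_u^3)$.

Replace each slice $Z_f$ by its perturbed version, and each $W_j$ by the perturbed relation divided by $\eta_j$. The resulting tensor $\underline T_\eta$ has $F$ components. Its third factor has $7+8$ nonzero entries per vertex and $58+69$ per edge, hence at most $3F$ in all. Fix $\eta$ with $\|\underline T_\eta-\underline T\|\le1$.

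Finally, apply an isometry in each mode. In modes 1 and 2, first apply the orthogonal discrete cosine transform, whose entries are at most $\sqrt{2/n}$ in size. Then, in every mode, repeat all coordinates equally often, as many times as fit, normalize, and pad with zeros. Call the result $\underline X^*$.

Each slice of $\underline T_\eta$ has $O(1)$ nonzero entries, all of size $O(1)$. Therefore

$$\|\underline X^*\|_\infty^2=O(F/N),\qquad \|\underline X^*\|^2\asymp F,\qquad \|C^*\|_0\le3n_3.$$

## V. Conclusion and Future Directions

Tensors with a sparse CP factor can be estimated at the rate given by their parameter count, up to a logarithm. Quantizing the factors can lose a nearly exponential amount, and neither a constant error tolerance nor slight overparameterization prevents this.

We do not know whether the barrier persists when the number of components may grow by any fixed multiple. We also do not know whether $F^{1-\epsilon}$ can be replaced by a constant times $F$.

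## VI. Appendix

### A. Proof of Main Theorem

We consider sequences of decompositions $\underline T'=\sum_{r=1}^Ra_r\circ b_r\circ c_r$ with $F\to\infty$. All $o(\cdot)$ terms are uniform over the atoms, cells and sets under discussion.

A sequence is *close* if $R\le F+o(F)$ and $\|\underline T'-\underline T\|^2=o(F)$. It is *matched* if, in addition, all but $o(F)$ atoms $z_f$ can be assigned distinct terms $r$ such that, after scalars are moved into $c_r$,

$$a_r=z_f+o(1),\qquad b_r=z_f+o(1).$$

**Lemma 1.** *Every close sequence becomes matched after one suitable orthogonal projection is applied to all the $a_r$ and another to all the $b_r$.*

**Lemma 2.** *Consider a matched sequence whose matrices $a_rb_r^T$ are linearly independent. All but $o(F)$ cells can be declared good so that the following hold.*

*(i) Each good vertex $v$ has a combination $\Delta_v$ of its eight matched matrices, with coefficients $\pm1+o(1)$, such that $\|\Delta_v\|=o(1)$.*

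*(ii) If $u$, $v$ and the edge $uv$ are good, then $\|\Delta_v\|\le K\|\Delta_u\|^2$.*

Suppose that no $c$ makes the last assertion of Theorem 1 hold for all large graphs in the family. Apply the adjoints of the three isometries to a sequence of counterexamples. This gives a close sequence whose terms have norm $O(\kappa)$, where

$$\kappa=\sqrt F\,2^{2^{F^{1-\epsilon}}}.$$

Projections do not enlarge terms, so by Lemma 1 we may assume that the sequence is matched. Since $R\le n^2$, an arbitrarily small perturbation makes the $a_rb_r^T$ independent. Normalize so that $\|a_rb_r^T\|\asymp1$ for all $r$. The third factor then has $\|C\|=O(\kappa\sqrt F)$.

Delete the bad vertices and one endpoint of each bad edge, which removes $o(L)$ vertices. Let $V^*$ be the set of vertices that end a path of length $d$ in the remaining graph. Deleting $V^*$ as well destroys all such paths, so $|V^*|\ge c_0L/2$ for large $L$. Iterating Lemma 2 along a path gives

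$$\|\Delta_v\|=O(2^{-2^d})\qquad(v\in V^*).$$

Define $\mathcal Sx=\sum_rx_ra_rb_r^T$. The coefficient vectors of the $\Delta_v$, $v\in V^*$, have disjoint supports and norms $\asymp1$. They span a space $V$ of dimension $|V^*|$ with $\|\mathcal SP_V\|=O(\sqrt F\,2^{-2^d})$.

The matrix whose columns are the vectorized slices of $\underline T'$ is

$$\mathcal SC^T=\mathcal SP_VC^T+\mathcal SP_V^\perp C^T.$$

The first summand has norm $O(F\kappa2^{-2^d})=o(1)$. The second has rank at most $R-|V^*|\le F-\Omega(F)$.

By Lemma 3(a) below, the corresponding matrix for $\underline T$ has $F$ singular values bounded away from zero. Its distance from any matrix of that rank is therefore $\Omega(\sqrt F)$. This contradicts closeness. ∎

### B. Linear algebra of the construction

For a vertex, let $J_v=I_v$ and let $U_v$ be the span of the slices of $v$. For an edge, let $J_{uv}=I_u\cup I_{uv}\cup I_v$ and let $U_{uv}$ be the span of the slices of these three cells *other than* $W_{uv}$.

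Color the coordinates with $p=O(1)$ colors so that distinct coordinates in cells at distance at most 4 have different colors. Given any signs $\varepsilon_i$, define $\pi:\mathbb R^n\to\mathbb R^p$ by $\pi e_i=\varepsilon_ie_{\mathrm{color}(i)}$. Put

$$\hat z_f=z_f\otimes(\pi z_f)^{\otimes2},\qquad \hat U=\mathrm{span}\{Z_f\otimes(\pi z_f)^{\otimes4}\}.$$

Regrouping factors identifies the generators of $\hat U$ with $\hat z_f\hat z_f^T$. Define a linear map by

$$\mathcal K(ab^T\otimes x)=b\otimes(\pi a\wedge x),$$

and let it act as the identity on any further factors.

**Lemma 3.** *The following hold uniformly in the signs.*

*(a) The slices of $\underline T$ are well conditioned.*

*(b) For every cell $j$ and $M\in U$, we have $\mathrm{dist}(M,U_j)\le K\|M[J_j^c]\|$.*

*(c) The vectors $\hat z_f$ are well conditioned.*

*(d) If $Q\in U\otimes(\mathbb R^p)^{\otimes4}$ is symmetric in its last four factors, then $\mathrm{dist}(Q,\hat U)\le K\|\mathcal KQ\|$.*

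*Proof.* Restrict the atoms of one cell to its own block, and let $\mathcal G$ be the span of their outer squares. An off-diagonal entry $(i,k)$ of a member of $\mathcal G$ depends only on $i+k$. Every nonzero element of $\Gamma$ is the sum of at least two unordered pairs from $\Omega$. We use three facts.

- **(G1)** The only relation among the restricted outer squares is $\sum e_ie_i^T=\sum h_\chi h_\chi^T$. Indeed, a combination of characters that vanishes off zero has equal coefficients.
- **(G2)** We have $y_jy_j^T\notin\mathcal G$, because only one unordered pair carries a nonzero off-diagonal entry.
- **(G3)** A symmetric 3-tensor $Q$ with slices in $\mathcal G$ is a unique combination of the cubes of the restricted atoms.

To prove (G3), note that $Q_{ikl}$ is unchanged when two unequal indices are replaced by two with the same sum. Let $(i,k,l)$ and $(i',k',l')$ have the same sum $w$, with $k\ne l$ and $k'\ne l'$. Since $3|\Gamma\setminus\Omega|+1<|\Gamma|$, some $x\ne w$ has $x$, $x+k+l$ and $x+k'+l'$ all in $\Omega$. Then

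$$Q_{ikl}=Q_{i,x,x+k+l}=Q_{i',x,x+k'+l'}=Q_{i'k'l'}.$$

So, off the main diagonal, $Q$ is a function of the sum of its indices, and every sum occurs. The Fourier expansion of this function determines the character coefficients. The main diagonal determines the others.

*From exact statements to inequalities.* The upper bounds in (a) and (c) follow from bounded overlap of supports. We prove the other bounds in the case of zero error, by eliminations in which each conclusion about a cell uses only coefficients and equations at bounded distance from it.

This suffices for the following reason. There are finitely many such neighborhoods, counting colors and signs. On each, a linear form that vanishes whenever certain others do is a fixed combination of them. Any coefficients subtracted during an elimination are local linear forms, which we extend linearly to all inputs. Summing squares over the cells gives the inequalities with uniform constants.

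*Parts (a)–(c).* Expand $M\in U$ in the slices. The coefficient of $W_j$ is read from row $o_j$ and columns $I_j$. By (G1), the atom coefficients of an edge are read from its block. Those of a vertex are read from its block after the incident edges are subtracted. This proves (a).

The same procedure, using only $M[J_j^c]$, finds the coefficients of every cell whose block lies outside $J_j$. If $j=uv$, the entry $(o_u,o_u)$ then gives the coefficient of $W_{uv}$. This proves (b).

For (c), pair $\sum\lambda_f\hat z_f$ with $e_i\otimes\pi e_k\otimes\pi e_l$ for $i,k,l\in I_j$. Then use the uniqueness in (G3), first for edges and then for vertices.

*Part (d).* First take $Q\in U\otimes\mathbb R^p$ with $\mathcal KQ=0$. Regard it as a symmetric matrix with entries $Q_{ik}\in\mathbb R^p$, and put $Q^{(i)}=\langle Q,\pi e_i\rangle\in U$. The equation for column $k$ is $\sum_i\pi e_i\wedge Q_{ik}=0$. The coordinates that can occur in this column have distinct colors, so

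$$Q_{ik}=\pi Q^{(i)}e_k\qquad(i,k\in I_j). \tag{6}$$

We eliminate the edges and then the vertices. At cell $j$, equation (6) shows that $(Q^{(l)}_{ik})_{i,k,l\in I_j}$ is symmetric, and its slices lie in $\mathcal G$. By (G3) we can make it zero by subtracting multiples of $Z_f\otimes\pi z_f$ for the atoms of $j$. This preserves $\mathcal KQ=0$.

Let $x_j\in\mathbb R^p$ be the coefficient of $W_j$, and put $\nu_i=\langle x_j,\pi e_i\rangle$. For $i,k\in I_j$, fact (G1) now gives $Q^{(i)}e_k=\nu_iy_j(k)o_j$. By (6),

$$Q_{ik}=\nu_iy_j(k)\,\pi o_j.$$

Thus $\nu y_j^T\in\mathcal G$. This matrix is symmetric, hence a multiple of $y_jy_j^T$, so $\nu=0$ by (G2). All atom coefficients of cell $j$ therefore vanish.

The equation for column $o_j$ now reads $\pi y_j\wedge x_j=0$, since at a vertex the outgoing edges have already been eliminated. Together with $\nu=0$, this gives $x_j=0$. So the original $Q$ lies in the span of the $Z_f\otimes\pi z_f$.

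For $Q$ as in (d) with $\mathcal KQ=0$, we conclude that $Q=\sum_fZ_f\otimes\pi z_f\otimes Y_f$ with $Y_f\in(\mathbb R^p)^{\otimes3}$. Antisymmetrize the first $\mathbb R^p$ factor with any other, and fix the two remaining indices. This gives $\sum_fZ_f\otimes\omega_f=0$, where $\omega_f$ is the wedge of $\pi z_f$ with a fiber of $Y_f$.

By (G1), the $\omega_f$ of an edge agree up to sign. A 2-form divisible by three independent vectors $\pi e_i$ is zero, so they all vanish. The same argument then applies to each vertex. Every fiber of $Y_f$ is thus parallel to $\pi z_f$, and $Q\in\hat U$. ∎

### C. Proof of Lemma 1

Let $U'$ be the span of the $a_rb_r^T$. It contains the slices of $\underline T'$, so Lemma 3(a) gives $\|P_{U'}^\perp P_U\|^2=o(F)$. For any subspaces,

$$\|P_{V'}^\perp P_V\|^2=\dim V-\operatorname{tr}P_VP_{V'}. \tag{7}$$

Hence every close sequence satisfies

$$\dim U'=F+o(F),\qquad R=F+o(F),\qquad\|P_U^\perp P_{U'}\|^2=o(F). \tag{8}$$

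**Step 1: lifting to independent vectors.** For random signs, $\mathbb E\|\pi M\|^2=\|M\|^2$ for every matrix $M$. We may therefore fix signs with $\|\pi P_U^\perp P_{U'}\|^2=o(F)$.

Choose $x_r\ne0$ with $\pi a_r\wedge x_r=0$, and let $\hat U'$ be the span of the $a_rb_r^T\otimes x_r^{\otimes4}$. Then $\dim\hat U'\ge\dim U'$, and $\mathcal K$ vanishes on $\hat U'$. For $Q\in\hat U'$, Lemma 3(d) applied to $P_UQ$ gives

$$\mathrm{dist}(Q,\hat U)\le\|P_U^\perp Q\|+K\|\pi P_U^\perp Q\|,$$

where the maps act on the matrix factor. Sum the squares over an orthonormal basis of $\hat U'\subseteq U'\otimes(\mathbb R^p)^{\otimes4}$. This yields $\|P_{\hat U}^\perp P_{\hat U'}\|^2=o(F)$. By (7) and Lemma 3(c),

$$\sum_f\mathrm{dist}(\hat z_f\hat z_f^T,\hat U')^2=o(F). \tag{9}$$

By Lemma 3(c) there is a linear map $G$, bounded and with bounded inverse, such that the vectors $\tilde z_f=G\hat z_f$ are orthonormal. Put $\tilde a_r=G(a_r\otimes x_r^{\otimes2})$ and $\tilde b_r=G(b_r\otimes x_r^{\otimes2})$.

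**Step 2: sets of terms select sets of atoms.** For $\Sigma\subseteq[R]$ define three squared projection lengths, with $r$ ranging over $\Sigma$:

- $\varphi_f(\Sigma)$, for $\tilde z_f$ projected onto the span of the $\tilde a_r$;
- $\psi_f(\Sigma)$, for $\tilde z_f$ projected onto the span of the $\tilde b_r$;
- $\mu_f(\Sigma)$, for $\tilde z_f\tilde z_f^T$ projected onto the span of the $\tilde a_r\tilde b_r^T$.

Both $\sum_f\varphi_f(\Sigma)$ and $\sum_f\psi_f(\Sigma)$ are at most $|\Sigma|$. The third span lies in the tensor product of the first two, so $\mu_f\le\varphi_f\psi_f$.

By (9), $\sum_f\mu_f([R])=F-o(F)$. Removing one term lowers this sum by at most 1, so $\sum_f\mu_f(\Sigma)\ge|\Sigma|-o(F)$. Consequently $\omega_f=\varphi_f+\psi_f-2\mu_f$ satisfies

$$\sum_f\omega_f(\Sigma)=o(F).$$

Moreover, $\omega_f$ dominates each of $\varphi_f-\mu_f$, $\psi_f-\mu_f$, $|\varphi_f-\psi_f|$ and $\min(\varphi_f,1-\varphi_f)$.

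Project out the $\tilde a_r$, $r\in\Sigma$, on the left and the $\tilde b_r$, $r\in\Sigma'$, on the right. This kills all terms in $\Sigma\cup\Sigma'$, so

$$\mu_f(\Sigma\cup\Sigma')\le1-(1-\varphi_f(\Sigma))(1-\psi_f(\Sigma'))\le\mu_f(\Sigma)+\mu_f(\Sigma')+\omega_f(\Sigma)+\omega_f(\Sigma').$$

Fix $q\ge3$. For any partition $\Sigma_1,\dots,\Sigma_q$ of $[R]$, repeated use of this inequality gives $\sum_f(1-\sum_i\varphi_f(\Sigma_i))_+=o(F)$. Since $\sum_f\sum_i\varphi_f(\Sigma_i)\le R$, we obtain

$$\sum_f\Bigl|1-\sum_{i=1}^q\varphi_f(\Sigma_i)\Bigr|=o(F). \tag{10}$$

**Step 3: one term is responsible for each atom.** Assign the terms to the $q$ parts independently and uniformly. Put $\theta=1/q$ and $\Sigma=\Sigma_1$. For all but $o(F)$ atoms, Markov's inequality and boundedness give

$$\mathbb E\,\omega_f(\Sigma)=o(1),\qquad\mathbb E\Bigl(1-\sum_i\varphi_f(\Sigma_i)\Bigr)^2=o(1).$$

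For such atoms, $\varphi_f(\Sigma)$ converges in law to Bernoulli$(\theta)$.

Expand $\varphi_f$ in products of the variables $\xi_r(\Sigma)=(\mathbf 1_{r\in\Sigma}-\theta)/\sqrt{\theta(1-\theta)}$, with coefficients $\hat\varphi(J)$. The correlation of $\xi_r$ between two different parts is $-1/(q-1)$. Hence

$$\operatorname{Var}\sum_i\varphi_f(\Sigma_i)=q\sum_{J\ne\emptyset}\hat\varphi(J)^2\Bigl[1+(q-1)\Bigl(\frac{-1}{q-1}\Bigr)^{|J|}\Bigr].$$

The bracket is zero for $|J|=1$ and at least $3/4$ otherwise. Thus, in $L^2$,

$$\varphi_f=\theta+\sum_r\hat\varphi(\{r\})\xi_r+o(1).$$

Let $r=r(f)$ maximize $|\hat\varphi(\{r\})|$. Along any sequence of such atoms, pass to a subsequence on which this coefficient has a limit $\alpha$ and the rest of the linear sum has a limit law.

If $\alpha=0$, the central limit theorem makes $\varphi_f$ asymptotically Gaussian, which is false. A sum of two independent nonconstant variables takes at least three values, so the rest of the linear sum has a constant limit. That constant is zero, because the sum is centered and bounded in $L^2$. Thus $\theta+\alpha\xi_r$ is Bernoulli$(\theta)$, and it equals $\mathbf 1_{r\in\Sigma}$ because $\theta\ne1/2$.

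We conclude that both $\varphi_f(\Sigma)$ and $\psi_f(\Sigma)$ equal $\mathbf 1_{r\in\Sigma}+o(1)$ in $L^1$. Conditioning on $r\in\Sigma$ gives

$$\mathbb E\bigl[2-\varphi_f(\Sigma\cup\{r\})-\psi_f(\Sigma\cup\{r\})\bigr]=o(1). \tag{11}$$

**Step 4: projecting out a random set.** Let $\mathcal A(\Sigma)=\mathrm{span}\{a_r:r\in\Sigma\}$ and $\Pi_A=P_{\mathcal A(\Sigma)}^\perp$. Define $\Pi_B$ in the same way.

The vectors $a_r\otimes x_r^{\otimes2}$, $r\in\Sigma$, lie in $\mathcal A(\Sigma)\otimes(\mathbb R^p)^{\otimes2}$, and $\|\pi z_f\|=\|z_f\|\asymp1$. Hence $\mathrm{dist}(z_f,\mathcal A(\Sigma))^2\le K(1-\varphi_f(\Sigma))$ for every $\Sigma$. It follows that

$$\mathrm{dist}(z_f,\mathbb R\Pi_Aa_r)^2\le K\bigl(1-\varphi_f(\Sigma\cup\{r\})\bigr)+\|P_{\mathcal A(\Sigma)}z_f\|^2.$$

By bounded overlap, the last term sums over $f$ to $O(|\Sigma|)$. The same estimates hold for the $b_r$. By (11), the expectation of

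$$|\Sigma|+\sum_f\min_r\bigl[\mathrm{dist}(z_f,\mathbb R\Pi_Aa_r)^2+\mathrm{dist}(z_f,\mathbb R\Pi_Bb_r)^2\bigr]$$

is at most $KF/q+o(F)$, with $K$ independent of $q$. As $q$ is arbitrary, the minimum of this expression over $\Sigma$ is $o(F)$.

Fix a minimizer. Almost every atom is then within $o(1)$ of both lines of some projected term. Distinct atoms receive distinct terms, because the angles between their lines are bounded below.

Finally, the mode-1 and mode-2 unfoldings of $\underline T$ have bounded operator norm. Projections of corank $o(F)$ therefore change $\underline T$ by $o(\sqrt F)$, and the projected sequence is still close. ∎

### D. Proof of Lemma 2

Write $a_f,b_f$ for the vectors matched to $z_f$, and put $Z_f'=a_fb_f^T$.

**Good cells.** Take an orthonormal basis $(M_k)$ of $U'$. For a coordinate $i$, let $\ell_i$ be the sum over $k$ of the squared norms of row $i$ and column $i$ of $P_U^\perp M_k$. By (8), $\sum_i\ell_i=o(F)$. So all but $o(F)$ cells have all their atoms matched and $\ell_i=o(1)$ throughout their block. Call these cells good.

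Suppose that $J_j$ consists of good blocks, and let $M\in U'$. In the rows and columns indexed by $J_j$, the matrix $P_U^\perp M$ has norm $o(\|M\|)$. Thus

$$\|P_U^\perp M\|^2=\langle P_U^\perp M,M\rangle\le o(\|M\|^2)+\|P_U^\perp M\|\,\|M[J_j^c]\|.$$

Combining this with Lemma 3(b), applied to $P_UM$, gives

$$\mathrm{dist}(M,U_j)\le K\|M[J_j^c]\|+o(\|M\|). \tag{12}$$

**A good vertex.** Replace each $Z_f$ in (4) by $Z_f'$. Adjust the coefficients of the seven atoms not set aside so that the result $\Delta_v$ is orthogonal to their matrices $Z_f$. The linear system involved is within $o(1)$ of a fixed nonsingular one. Hence the adjustments are $o(1)$, which proves (i). Independence gives $\Delta_v\ne0$.

Let $\Phi,\Psi$ be any linear maps within $o(1)$ of the identity in operator norm such that $\Phi a_f=\Psi b_f=z_f$ for the four character atoms of $v$. Write $\bar M=\Phi M\Psi^T$, so that $\bar M=M+o(\|M\|)$.

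Let $A_1$ be the matrix whose columns are the parts outside $I_v$ of the vectors $\Phi a_f$, for the four coordinate atoms. Define $B_1$ likewise. Only these atoms contribute outside the block, so

$$\bar\Delta_v[I_v^c,I_v]=A_1(\mathrm{Id}+o(1)),\qquad\bar\Delta_v[I_v,I_v^c]=(\mathrm{Id}+o(1))B_1^T,$$

$$\bar\Delta_v[I_v^c]=O(\|A_1\|\|B_1\|)=O(\|\Delta_v\|^2).$$

By (12), $\Delta_v$ is within $o(\|\Delta_v\|)$ of $U_v$. Both $\Delta_v$ and $W_v$ are orthogonal to the $Z_f$ of this vertex. With $t_v=\langle\Delta_v,W_v\rangle/\|W_v\|^2$, we get $|t_v|\asymp\|\Delta_v\|$ and

$$\Delta_v=t_vW_v+o(|t_v|),\qquad A_1=t_vo_vy_v^T+o(|t_v|),\qquad B_1=O(|t_v|). \tag{13}$$

**A good edge with good endpoints.** Consider the matrices $Z_f'$ of the three cells, omitting the atoms set aside, together with $\Delta_u/t_u$ and $\Delta_v/t_v$. They are within $o(1)$ of the basis of $U_{uv}$. As above, we can adjust their coefficients in (5) by $o(1)$ to obtain a matrix orthogonal to $U_{uv}$:

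$$\Delta=X_u+X_v+D-Y.$$

Here $D$ and $Y$ collect the coordinate and character atoms of the edge. The matrix $X_u$ collects the atoms of $u$, including a term $\rho_u\Delta_u/t_u$ with $\rho_u=o(1)$. The same description applies to $X_v$. Put

$$\tau_u=|t_u|+|\rho_u|,\qquad\tau_v=|t_v|+|\rho_v|,\qquad\tau=\tau_u+\tau_v+\|\Delta\|=o(1).$$

The character atoms of $u$ and $v$ and the coordinate atoms of $uv$ are orthonormal. We can therefore choose $\Phi,\Psi=\mathrm{Id}+o(1)$ with $\Phi a_f=\Psi b_f=z_f$ for all of them. Then $\bar D$ is supported on $I_{uv}\times I_{uv}$, and (13) gives

$$\begin{aligned}\bar X_v[I_v]&=M^{\rm h}+o(1),&\bar X_v[I_v^c,I_v]&=o_v(t_vD^{\rm h}y_v+\rho_vy_v)^T+o(\tau_v),\\ \bar X_v[I_v^c]&=O(\tau_v^2),&\bar X_v[I_v,I_v^c]&=O(\tau_v).\end{aligned} \tag{14}$$

The same formulas hold for $u$ with $M^{\rm t}$ and $D^{\rm t}$. In particular, $\bar Y$ is within $O(\tau)$ of the block diagonal matrix with blocks $\bar X_u[I_u]$, $\bar D$ and $\bar X_v[I_v]$.

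Let $E$ be the matrix whose columns are the 32 independent vectors $g_\gamma$ of the edge. The matrix $\bar Y=EE^T+o(1)$ has rank at most 32, so

$$\bar Y=\bar YE\,(E^T\bar YE)^{-1}E^T\bar Y, \tag{15}$$

and the inverse is bounded.

The rows and columns of $\bar Y$ outside $J_{uv}$ have total norm $O(\tau)$. By (15), $\bar Y[J_{uv}^c]=O(\tau^2)$. Together with (14), this gives $\bar\Delta[J_{uv}^c]=O(\tau^2)$. Since $\Delta\perp U_{uv}$, inequality (12) yields

$$\|\Delta\|=O(\tau^2). \tag{16}$$

Now fix $\zeta_0\in\ker M^{\rm h}$. Correcting it within the span of the head vectors gives $\zeta=\zeta_0+o(1)$, supported on $I_v$, for which $\bar X_v[I_v]\zeta$ is orthogonal to both head vectors. Then $E^T\bar Y\zeta=O(\tau)$, so (15) gives $o_v^T\bar Y\zeta=O(\tau^2)$.

Both $o_v$ and $\zeta$ are supported outside $I_u$, so $o_v^T\bar X_u\zeta=O(\tau_u^2)$. From (14) and (16),

$$\langle t_vD^{\rm h}y_v+\rho_vy_v,\ \zeta_0\rangle=O(\tau^2)+o(\tau_v).$$

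For $\zeta_0=(2,-1,0,0)$ and $\zeta_0=(0,0,2,-1)$, the left side is $-2t_v+2\rho_v$ and $-2t_v-\rho_v$, respectively. These two forms are independent, so

$$\tau_v=O(\tau^2). \tag{17}$$

Apply the same argument at $u$ with $\zeta_0=(0,0,1,-1)\in\ker M^{\rm t}$. It gives $\rho_u=O(\tau^2)+o(\tau_u)$, and hence $\tau_u\le2|t_u|+O(\tau^2)$.

Adding (16) and (17), we find $\tau\le2|t_u|+O(\tau^2)$. Since $\tau=o(1)$, this means $\tau=O(|t_u|)$. Finally, (17) gives $|t_v|=O(t_u^2)$, which is (ii). ∎

### E. Proof of Corollary 1

*(a)* If no member of $\mathcal X$ is within $c\|\underline X^*\|$ of $\underline X^*$, the claim follows from $\|\underline X^*\|^2\ge cNX_{\max}^2/4$.

Otherwise take such a member, which is necessarily nonzero. Its entries are integer multiples of $A_{\max}B_{\max}C_{\max}/(L_{\rm lev}-1)^3$ and are at most $X_{\max}$ in size. Hence $A_{\max}B_{\max}C_{\max}\le L_{\rm lev}^3X_{\max}$, and each of its terms has norm at most $\sqrt N L_{\rm lev}^3X_{\max}$. Theorem 1 now gives

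$$\beta\log n_{\max}=\Omega\bigl(2^{F^{1-\epsilon}}\bigr).$$

The zero tensor belongs to $\mathcal X$, so $Q_D\ge X_{\max}^2/(8\sigma^2)$. Comparing the objective (2) with its value at $C=0$ gives $\lambda\|\hat C\|_0\le\|\underline Y_S\|^2/(2\sigma^2)$. By (3),

$$\mathbb E\|\hat C\|_0\le\frac m{2\lambda}\Bigl(1+\frac{X_{\max}^2}{4\sigma^2}\Bigr)=O\bigl(m\,2^{-F^{1-\epsilon}}\bigr).$$

The estimate has at most $\|\hat C\|_0$ nonzero slices. Therefore

$$\frac{\mathbb E\|\hat{\underline X}-\underline X^*\|^2}N\ge\frac{X_{\max}^2}4\Bigl(c-\frac{\mathbb E\|\hat C\|_0}{n_3}\Bigr),$$

which proves the claim when $c'$ is small enough.

*(b)* Fix the support of $C$. The tensor entries are then cubic polynomials in at most $D=(n_1+n_2)F+s$ variables. Compare each entry with $N+1$ equally spaced thresholds from $-X_{\max}/2$ to $X_{\max}/2$.

By Warren's theorem [15], $M$ cubic polynomials in $D$ variables have at most $(K(1+M/D))^D$ sign patterns, with zero signs allowed. There are at most $(n_3F+1)^s$ supports. Choose one member of $\mathcal M(F,s)$ for each pattern that occurs in that class. The resulting set $\mathcal N$ approximates every member of the class entrywise within $X_{\max}/N$, and

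$$\log|\mathcal N|=O(D\log(2NF)).$$

Apply [1, Lemma 1] with Gaussian noise and a constant penalty. It shows that least squares over any finite set $\mathcal N$ of tensors with entries bounded by $X_{\max}$ has per-entry mean squared error

$$O\Bigl(\min_{\underline X\in\mathcal N}\frac{\|\underline X-\underline X^*\|^2}N+(\sigma^2+X_{\max}^2)\frac{\log(2m|\mathcal N|)}m\Bigr).$$

Substituting the two bounds on $\mathcal N$ completes the proof. ∎
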